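# Realizable signal matrices of indoor floors with absorbing walls

Claude

*Autonomous unpublished manuscript*

We determine which signal matrices can be approached by the two-dimensional finite-difference Helmholtz simulator used for planning indoor wireless networks, when every cell is either air or one given absorbing material. The device positions are fixed, as are finitely many distinct channels, each with more than π cells per wavelength. If walls are kept outside the rectangle spanned by the devices, the closure of the set of responses is described by three constraints only: reciprocity, passivity, and the linear relations due to non-radiating sources carried by the devices. In particular, lossless responses can be approached, and the channels can be prescribed independently. For fixed channels and material, the floor size is polynomial in the inverse accuracy, the norm of the targets, and the extent and conditioning of the placement. Approaching a lossless response within ε requires a size of order at least 1/ε.

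## 1 Introduction

Oustry, Le Tilly, Clausen, D'Ambrosio and Liberti [1] plan an indoor Wireless Local Area Network (WLAN) in two phases. They draw the floor as a bitmap of air and wall cells and invert a discrete Helmholtz matrix. The moduli of the entries of the inverse, multiplied by the emission powers, then become the signal strengths of a binary linear program. They prove this program NP-hard with the signal strengths treated as free data, and their formulation assumes that the strengths are the same on all channels.

This raises a question about the link between the two phases: *which matrices can the first phase hand to the second?* One may expect strong restrictions, since the floor is planar, only two materials are available, every wall absorbs, and a single drawing serves all channels. We show that, on sufficiently large floors, there are almost none.

### 1.1 Gain matrices in wireless optimization

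Algorithmic works make two kinds of assumptions on the gains.

- *Geometric gains* are a power of the distance. Approximation algorithms such as those of [2] rely on this structure.
- *Arbitrary gains* are meant to account for walls and reflections, but they lead to strong inapproximability results. Bodlaender and Halldórsson [3] interpolate between the two cases with a parameter, the metricity, which measures the failure of the triangle inequality.

These works do not ask which gains are compatible with the wave equation.

### 1.2 Earlier work on realizable responses

- *Network synthesis.* The closest characterization is due to Milton and Seppecher [4]. At one frequency, every symmetric matrix whose imaginary part has the dissipative sign is exactly the response of some planar electrical network. The topology is free, and the construction uses lossless components of arbitrary values.
- *Absorbers at nodes.* Absorption is reduced when matter lies at the nodes of a standing wave. This is the Borrmann effect of X-ray diffraction [5]. Chao et al. [6] and Strekha et al. [7] derive bounds on the power emitted by one source near an absorbing structure. It is shown in [7] that this power can tend to zero or to infinity at one frequency. The argument is a one-dimensional transfer-matrix computation with layers of vanishing thickness, supported by numerical designs in two dimensions. In our terms, it concerns the imaginary part of one diagonal entry on one channel.

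### 1.3 Positioning of our result

Theorem 2 describes the whole complex response matrix, for any finite placement of devices and any finite number of channels at once. It uses a fixed grid and a single wall material, which cannot be made thinner than one cell. To our knowledge, no such characterization was known, even for one channel. Unlike [4], we obtain approximation and not equality. This is unavoidable, since there are only countably many floor plans.

We borrow three ideas: placing absorbers at nodes [5, 7], meeting a nonconvex constraint by fast oscillation as in convex integration [8], and producing losses by terminating some ports of a lossless system, as in [4, Theorem 2]. The main new ingredient is Proposition 7. It builds from absorbing cells a mirror that is almost perfect on all channels, with a reflection phase prescribed for each channel and each direction.

### 1.4 Outline

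Section 2 presents the model and the main result. Section 3 bounds the resonances caused by the grid, and Section 4 constructs the mirror. Section 5 completes the proof of the main result. Section 6 gives lower bounds on the size of the floor.

## 2 The simulator and its responses

### 2.1 Floor plans

Let $\mathcal C$ be a set of $F$ channels. Channel $c$ has a normalized wavenumber $\beta_c$ and a wall coefficient $w_c\in\mathbb C$. In the notation of [1], $\beta_c=\omega_ch/c_0$ and $w_c=\beta_c^2(n_{\rm wall}^2-1)-ih^2\omega_c\alpha_{\rm wall}$. The following assumption holds throughout.

**Assumption 1.** *The numbers $\beta_c$ are pairwise distinct and lie in $(0,2)$, and $\operatorname{Im}w_c<0$ for all $c$.*

A step below a quarter wavelength, as in [1], gives $\beta_c<\pi/2$. Constants $C$ and implied constants depend only on the $\beta_c$ and $w_c$. We drop the index $c$ when the channel is fixed.

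The air operator on $\mathbb Z^2$ and its symbol are

$$H_cu(x)=\sum_{|e|=1}u(x+e)+(\beta_c^2-4)u(x),\qquad P_c(k)=2\cos k_1+2\cos k_2+\beta_c^2-4 .$$

A *floor plan* consists of a rectangle $\Omega\subset\mathbb Z^2$ and a set $W\subset\Omega$ of wall cells containing the two outer layers of $\Omega$. The set $W$ need not be connected. The *size* of the plan is the longer side of $\Omega$. Its system matrix is $A_c=H_c+w_c\mathbf 1_W$ on $\Omega$, with zero values outside $\Omega$. This matrix is symmetric, and it is invertible by [1, Proposition 1].

For a set $V\subset\Omega\setminus W$ of $n\ge1$ devices, the *response* $G_c$ is the $V\times V$ block of $A_c^{-1}$. The signal strength from $x$ to $y$ in [1] is $|G_c(y,x)|$ times the power of $x$.

Write $\|u\|_W$ for the $\ell^2$ norm on $W$. If $Au=f$, the imaginary part of $u^*Au$ gives

$$|\operatorname{Im}w|\,\|u\|_W^2=\operatorname{Im}(f^*u).\tag{1}$$

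We call a matrix $Z$ *passive* if $Z=Z^T$ and $\operatorname{Im}Z\succeq0$. By (1), every response is passive, and

$$\|\mathbf 1_WA^{-1}\mathbf 1_W\|\le1/|\operatorname{Im}w|.\tag{2}$$

### 2.2 Propagation in free space

We recall some facts from Isozaki and Morioka [9, Sect. 4]. In their notation, $H=-4(\widehat H_0-\beta^2/4)$.

The zeros of $P$ in $[-\pi,\pi]^2$ form an analytic closed convex curve $\Gamma=-\Gamma$ with positive curvature, on which $\nabla P\ne0$. For a unit vector $\nu$, let $k(\nu)\in\Gamma$ be the point with outer normal $\nu$, and let $\varrho(\nu)$ be the radius of curvature there. For $x\neq0$ we always write $\nu=x/|x|$. The function $S(x)=k(\nu)\cdot x$ has gradient $k(\nu)$.

Let $\mu$ be arc length on $\Gamma$ divided by $4\pi|\nabla P|$, and set

$$g(x)=\frac1{4\pi^2}\,\mathrm{p.v.}\!\int_{[-\pi,\pi]^2}\frac{e^{ik\cdot x}}{P(k)}\,dk,\qquad \mathcal Eh(x)=\int_\Gamma h(k)e^{ik\cdot x}d\mu(k).$$

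Then $g$ is real and even, $Hg=\delta_0$, and $H\mathcal Eh=0$. We call $h$ *Hermitian* if $h(-k)=\overline{h(k)}$, in which case $\mathcal Eh$ is real.

Put $\Theta=S-\pi/4$ and $m(\nu)=(\varrho(\nu)/2\pi)^{1/2}/|\nabla P(k(\nu))|$. By [9, Lemma 4.4] and stationary phase [10, Theorem 7.7.5], for Hermitian $h$,

$$g(x)=m(\nu)|x|^{-1/2}\sin\Theta(x)+O(|x|^{-3/2}),\tag{3}$$

$$\mathcal Eh(x)=m(\nu)|x|^{-1/2}\operatorname{Re}\big(h(k(\nu))e^{i\Theta(x)}\big)+O(\|h\|_{C^4}|x|^{-3/2}).\tag{4}$$

In particular, $|g(x)|\le C(1+|x|)^{-1/2}$. Every $h$ has the form $h_1+ih_2$ with $h_1,h_2$ Hermitian, so $|\mathcal Eh(x)|\le C\|h\|_{C^4}(1+|x|)^{-1/2}$ for all $h$.

### 2.3 Silent sources

Define the real matrices $g_c^V=(g_c(x-y))_{x,y\in V}$ and $Q_c=(\mathcal E_c1(x-y))_{x,y\in V}$. A source $s\in\mathbb R^V$ is *silent* on channel $c$ if $Q_cs=0$. Let $\Omega_V$ be the smallest rectangle containing $V$. The next statement is an elementary form of the discrete Rellich theorem [11].

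**Proposition 1.** *Every silent source equals $Hu$ for a real $u$ supported in $\Omega_V$. If no two devices have the same value of $x_1-x_2$, the only silent source is $0$.*

*Proof.* Let $\hat s(k)=\sum_xs(x)e^{-ik\cdot x}$, a Laurent polynomial in $z_j=e^{-ik_j}$. Since $s^TQs=\int|\hat s|^2d\mu$, it vanishes on $\Gamma$. Division by $P$ gives $\hat s=P\hat u+r_0(z_2)+r_1(z_2)z_1$, where all terms are Laurent polynomials with real coefficients. For each small $k_2$, the curve $\Gamma$ has two points with distinct values of $z_1$. Hence $r_0=r_1=0$ and $s=Hu$.

If $x$ is a rightmost cell of the support of $u$, then $s(x+(1,0))=u(x)\neq0$. The same argument in the other three directions shows that $u$ is supported in $\Omega_V$.

If $u\ne0$, consider the last diagonal $x_1-x_2=j$ on which it does not vanish. On the next diagonal, the values of $s$ are the sums of two consecutive terms of a nonzero, finitely supported sequence. At least two of them are nonzero. □

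### 2.4 Main result

Let $\mathcal Z_c(V)$ be the closed set of passive matrices $Z$ such that $Zs=g_c^Vs$ for every source $s$ silent on channel $c$. Let $Q_c^+$ denote the pseudoinverse of $Q_c$.

**Theorem 2.** *Under Assumption 1, the following statements hold for every finite nonempty $V\subset\mathbb Z^2$.*

*(a) If a floor plan contains $V$ and has no wall in $\Omega_V$, then $G_c\in\mathcal Z_c(V)$ for all $c$.*

*(b) Let $Z_c\in\mathcal Z_c(V)$ be given for each $c$, and let $0<\varepsilon<1$. Let $M\geq2$ bound $|x|$ for $x\in V$, as well as all the norms $\|Z_c\|$ and $\|Q_c^+\|$. Then some floor plan of size at most $(M/\varepsilon)^C$, with no wall in $[-M,M]^2$, satisfies $\|G_c-Z_c\|\le\varepsilon$ for all $c$.*

**Corollary 3.** *Allow walls anywhere outside $V$. Every family of passive matrices $(Z_c)$ is a limit of responses if and only if no channel has a nonzero silent source on $V$. In that case, every family of symmetric matrices with nonnegative entries is a limit of gain matrices $(|G_c(x,y)|)$.*

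By Proposition 1, the condition of Corollary 3 holds when the values $x_1-x_2$ are distinct. It also holds when the devices are at mutual distance at least $Cn^2$. In that case $Q_c$ is diagonally dominant and $\|Q_c^+\|\le C$.

Under this condition, the positions of the devices say nothing about their gains. Two adjacent devices can be almost isolated on one channel and strongly coupled on the next. With three or more devices, the metricity of [3] is unbounded over floor plans.

## 3 Resonances of the grid

Walls placed at the nodes of several waves generate harmonics with wave vectors

$$\gamma_l(\nu)=\sum_cl_ck_c(\nu),\qquad l\in\mathbb Z^F.$$

We show that these harmonics rarely propagate. Let $e_c$ be the canonical basis of $\mathbb Z^F$. Let $d(\cdot)$ denote the distance to $2\pi\mathbb Z$ or to $2\pi\mathbb Z^2$.

**Lemma 4.** *The functions $\varrho_c$ are linearly independent.*

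*Proof.* Take $\nu$ proportional to $(1,t)$, with $t$ near $0$, and write $k(\nu)=(k_1(t),k_2(t))$. Then $k_2'$ is $\varrho$ times a positive factor that does not depend on the channel. It suffices to prove that the functions $k_2'$ are independent.

Put $\sigma=2-\beta^2/2\in(0,2)$ and $u_j=\cos k_j$. We have $u_1+u_2=\sigma$ and $\sin k_2=t\sin k_1$, hence

$$(\sigma-u_1)^2-t^2u_1^2=1-t^2.\tag{5}$$

Differentiation gives $k_1'=-tk_2'$ and $(u_2+t^2u_1)k_2'=\sin k_1$. Moreover, (5) gives $(u_2+t^2u_1)^2=(1-t^2)^2+\sigma^2t^2=:\Delta(t)$. Thus $(k_2')^2=(1-u_1^2)/\Delta$, and $k_2'$ is an algebraic function.

Fix a channel and a complex zero $t_0$ of its polynomial $\Delta$. Then $t_0\notin\{0,\pm1\}$, and $t_0$ is not a zero for any other channel. For every channel, the roots $u_1$ of (5) are bounded near $t_0$. They differ from $\pm1$ at $t_0$, because $\sigma\notin\{0,\pm2\}$.

Now continue a linear relation analytically along a path tending to $t_0$. The term of the fixed channel is unbounded and all the others are bounded, so its coefficient is zero. □

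**Proposition 5.** *There is $\kappa>0$ such that, for $0<\eta\le1$,*

$$\int\min\Big(1,\frac{\eta}{d(\gamma_l(\nu))}\Big)d\nu\le C(1+|l|)^2\eta^\kappa\qquad(l\ne0),$$

$$\int\min\Big(1,\frac{\eta}{|P_c(\gamma_l(\nu))|}\Big)d\nu\le C(1+|l|)^2\eta^\kappa\qquad(l\ne\pm e_c).$$

*Proof.* Each integrand is at most $\sqrt\eta$ where its denominator exceeds $\sqrt\eta$. It therefore suffices to prove bounds of the same form for the measures of the sets $\{d(\gamma_l)\le\eta\}$ and $\{|P_c(\gamma_l)|\le\eta\}$. The case $l=0$ is trivial, since $P_c(0)\ne0$. Let $l\ne0$. With respect to the angle of $\nu$, we have $\gamma_l'=\varrho_l\,\nu^\perp$, where $\varrho_l=\sum_c l_c\varrho_c$.

1. By Lemma 4 and analyticity, no nontrivial combination of the $\varrho_c$ vanishes to infinite order. By compactness, there is $r\geq 1$ such that $\sum_{j\le r}|\varrho_l^{(j)}|\ge|l|/C$ everywhere. Recall that $|f^{(j)}|\ge1$ on an interval, with $j\ge 1$, implies that $\{|f|\le\eta\}$ has measure $O_j(\eta^{1/j})$ there [12]. Applied on boundedly many arcs, this shows that $\{|\varrho_l|\le\eta\}$ has measure $O(\eta^{1/r})$.

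2. Let $f$ be a vector-valued function on the circle with $|f''|\le C|l|^2$. Then $\{|f|\le\eta,\ |f'|\ge\eta^{1/3}\}$ has measure $O(|l|^2\eta^{1/3})$. Indeed, cut the circle into $O(|l|^2\eta^{-1/3})$ arcs on which $f'$ varies by at most $\eta^{1/3}/2$. Each arc contributes at most $4\eta^{2/3}$.

3. Apply point 2 to $f=(e^{i\gamma_{l,1}}-1,e^{i\gamma_{l,2}}-1)$, for which $|f|\le d(\gamma_l)$ and $|f'|=|\varrho_l|$. Together with point 1, this gives the first bound.

4. Apply point 2 to $f=P_c(\gamma_l)$, for which $f'=\varrho_l\nabla P_c(\gamma_l)\cdot\nu^\perp$. By point 1, it remains to treat the directions where $|f|\le\eta$, $|f'|\le\eta^{1/3}$ and $|\varrho_l|\ge\eta^{1/6}$. There, modulo $2\pi\mathbb Z^2$, the vector $\gamma_l$ is within $O(\eta)$ of a point of $\Gamma_c$ whose normal is $\pm\nu+O(\eta^{1/6})$. Hence $d(\gamma_{l\mp e_c})=O(\eta^{1/6})$. Since $l\mp e_c\neq0$, point 3 applies. □

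## 4 A mirror made of absorbing cells

### 4.1 Certifying a response

The following lemma avoids any estimate of the full inverse of $A$.

**Lemma 6.** *Let $X\subset\Omega\setminus W$. For each $y\in X$, let $\Psi_y$ be a real field supported in $\Omega$, with $H\Psi_y=\delta_y$ on $\Omega\setminus W$ and $\|\Psi_y\|_W^2+\|H\Psi_y\|_W^2\le\eta$. Then $|A^{-1}(x,y)-\Psi_y(x)|\le C\eta$ for all $x,y\in X$.*

*Proof.* We have $A\Psi_y=\delta_y+r_y$ with $r_y=\mathbf 1_W(H+w)\Psi_y$. Since $A$ is symmetric,

$$A^{-1}(x,y)=\Psi_y(x)-\Psi_x^Tr_y+r_x^TA^{-1}r_y.$$

We conclude by (2) and the Cauchy–Schwarz inequality. □

### 4.2 Standing fields

Let $M\ge2$, and let $X$ be a set of cells in the disc $|x|\le M$. A family of real fields $\Phi_{c,y}$ on $\mathbb Z^2$, indexed by $c\in\mathcal C$ and $y\in X$, is *$M$-standing* if $H_c\Phi_{c,y}=\delta_y$ and, for $|x|\ge M$,

$$\big|\Phi_{c,y}(x)-|x|^{-1/2}a_{c,y}(\nu)\sin s_c(x)\big|\le M|x|^{-3/2},\qquad s_c(x)=S_c(x)+\varphi_c(\nu).\tag{6}$$

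Here $a_{c,y}$ and $\varphi_c$ are real functions on the circle with $C^2$ norm at most $M$. The phase $\varphi_c$ must not depend on $y$, so that the fields of one channel share their distant nodes.

**Proposition 7.** *For every $M$-standing family and every integer $L\ge CM$, there is a floor plan of size at most $L^C$, in which the disc $|x|\le L$ is air, such that*

$$|A_c^{-1}(x,y)-\Phi_{c,y}(x)|\le CM^2L^{-1/5}\qquad(c\in\mathcal C,\ x,y\in X).$$

*Proof.* We place sparse wall cells near the common nodes of all channels, inside a thin annulus across which the fields fade out. Table 1 lists the parameters.

| Notation | Value | Meaning |
|---|---|---|
| $J$ | $L^{\lceil(F+3)/\kappa\rceil}$ | Thinning factor of the walls |
| $\Lambda$ | $\{-L,\dots,L\}^F\times\{-J,\dots,J\}$ | Set of harmonics |
| $\tau$ | $L^{-1/4}/\#\Lambda$ | Resonance threshold |
| $T_0$ | $L\cdot\#\Lambda$ | Fading length |
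| $\ell$ | $L^{1/(4F+8)}$ | Margin for tails |
| $T$ | $\ell T_0$ | Half-width of the annulus |
| $R$ | $L^p$ | Radius of the annulus |

Table 1: Parameters of the mirror

The integer $p$ is a large constant chosen last, and the exponents written $O(1)$ do not depend on it. A quantity that is $O_N(L^{O(1)}\ell^{-N})$ for every $N$ is at most $1/R$ once $L$ is large. We put $t(x)=|x|-R$.

**1. Discarding resonant directions.** For $\xi\in[-\pi,\pi]^2$ and $\lambda=(l,j)\in\Lambda$, put $\gamma_\lambda=\gamma_l+j\xi$. We identify $e_c$ with $(e_c,0)$ and define

$$\Sigma(\nu)=\sum_c\ \sum_{\lambda\in\Lambda\setminus\{\pm e_c\}}\frac1{|P_c(\gamma_\lambda(\nu))|},\qquad\zeta=\max(0,1-\tau\Sigma).$$

Then $1-\zeta$ is at most the sum of the terms $\min(1,\tau/|P_c(\gamma_\lambda)|)$.

- By Proposition 5, the terms with $j=0$ have total integral $O(L^{F+2}J^{-\kappa})=O(1/L)$.
- If $j\ne0$ and $\xi$ is uniformly random, then $\gamma_\lambda$ is uniform modulo $2\pi\mathbb Z^2$. Since $0$ is a regular value of $P_c$, each such term has mean $O(\tau\log(1/\tau))$. These means sum to $O(L^{-1/4}\log L)$.

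We can therefore fix $\xi$ such that

$$\int(1-\zeta)\,d\nu\le CL^{-1/5}.\tag{7}$$

Where $\zeta>0$, all denominators in $\Sigma$ exceed $\tau$. Hence $\zeta$ is Lipschitz with constant $L^{O(1)}$.

**2. Placing the walls.** Let $\mathcal N$ be the set of cells with $|t|\le T$ and $d(s_c)\le\ell/L$ for all $c$. We claim that

$$\#\mathcal N\le CRT(\ell/L)^F.\tag{8}$$

Cover the annulus $|t|\le T$ by $O(R/T)$ squares from a tiling of $\mathbb Z^2$ with side $\lceil T\rceil$. On these squares, majorize $\mathbf 1_{\mathcal N}$ by $C(\ell/L)^F$ times the product of the Fejér kernels of order $\lfloor L/\ell\rfloor$ in the variables $s_c$. The constant term of this product contributes the right-hand side of (8). Its other Fourier coefficients are at most $1$.

On a square containing a cell of direction $\nu$, the phase $\sum_c l_cs_c$ is within $L^{O(1)}/R$ of an affine function with gradient $\gamma_l(\nu)$. Summing a geometric series gives

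$$\Big|\sum_{x\in\text{square}}e^{i\sum_c l_cs_c(x)}\Big|\le CT^2\min\Big(1,\frac1{T\,d(\gamma_l(\nu))}\Big)+\frac{L^{O(1)}}R .$$

The minimum is $L^{O(1)}$-Lipschitz in $\nu$, and each arc of directions of length $T/R$ meets $O(1)$ squares. We may thus replace the sum over squares by an integral. By Proposition 5, the terms with $l\neq0$ contribute at most $CRT(\ell/L)^F(L^{F+2}T^{-\kappa}+L^{O(1)}/R)$. Since $T\ge J$, this proves (8).

By averaging over $\vartheta\in[0,2\pi]$, we can choose $\vartheta$ such that

$$W_1=\{x\in\mathcal N: d(\xi\cdot x+\vartheta)\le\ell/J\}\quad\text{satisfies}\quad\#W_1\le\frac\ell J\,\#\mathcal N\le CRL^{5/4}.\tag{9}$$

The floor plan is $\Omega=[-2R,2R]^2\cap\mathbb Z^2$ with $W=W_1\cup\{x\in\Omega:t(x)>T\}$.

**3. A source concentrated on the walls.** Fix a smooth even function $\psi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. For $\mathbf s\in\mathbb R^{F+1}$ and $t\in\mathbb R$, set

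$$K_\lambda=\psi(j/J)\prod_c\psi(l_c/L),\qquad K(\mathbf s)=\sum_{\lambda\in\Lambda}K_\lambda e^{i\lambda\cdot\mathbf s},$$

$$\omega(t)=\frac1{2\pi}\int\psi(T_0\eta)e^{i\eta t}d\eta,\qquad\chi(t)=\int_t^\infty\omega .$$

Write $\pi_N(t)=(1+|t|/T_0)^{-N}$. We have $\int\omega=1$ and $|\omega|\le C_N\pi_N/T_0$. By Poisson summation, $|\sum_j\psi(j/L)e^{ijs}|\le C_NL(1+Ld(s))^{-N}$, and likewise with $J$ in place of $L$. Evaluating at $t(x)$ and $\mathbf s(x)=((s_c(x))_c,\ \xi\cdot x+\vartheta)$, we obtain

$$|\omega K|\le C/L\ \text{ on }W_1,\qquad|\omega K|\le1/R\ \text{ outside }W_1.\tag{10}$$

**4. The fading profile.** Fix a channel $c$ and a direction $\nu$. Let $\mathcal L$ be the operator on functions of $(t,\mathbf s)$ obtained from $H$ by replacing the shift $x\mapsto x+e$ with

$$(t,\mathbf s)\mapsto\big(t+\nu\cdot e,\ \mathbf s+((k_{c'}(\nu)\cdot e)_{c'},\ \xi\cdot e)\big).$$

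It multiplies $e^{i\eta t+i\lambda\cdot\mathbf s}$ by $P(\gamma_\lambda+\eta\nu)$. In particular, $\mathcal L\sin s_c=0$.

Assume $\zeta(\nu)>0$. For each $\lambda\in\Lambda$, we construct $b_\lambda(t)$ such that $\mathcal L(b_\lambda e^{i\lambda\cdot\mathbf s})=\omega e^{i\lambda\cdot\mathbf s}$ and $b_{-\lambda}=\overline{b_\lambda}$.

- For $\lambda\ne\pm e_c$, let $b_\lambda$ have Fourier transform $\psi(T_0\eta)/P(\gamma_\lambda+\eta\nu)$. Since $|P(\gamma_\lambda)|>\tau=L^{3/4}/T_0$, every derivative of $u\mapsto1/P(\gamma_\lambda+u\nu/T_0)$ is $O(1/|P(\gamma_\lambda)|)$ on $[-1,1]$. Integration by parts gives $|b_\lambda|\le C_N\pi_N/(T_0|P(\gamma_\lambda)|)$.

- For $\lambda=e_c$, put $k=k_c(\nu)$ and $v=|\nabla P(k)|$, so that $P(k+\eta\nu)=-v\eta+O(\eta^2)$. Take $b_{e_c}=i\chi/v+b^*$, where $b^*$ has the smooth Fourier transform
$$\psi(T_0\eta)\Big(\frac1{P(k+\eta\nu)}+\frac1{v\eta}\Big).$$
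Then $|b^*|\le C_N\pi_N/T_0$. Since $P(k)=0$, the function $e^{-is_c}\mathcal L(\chi e^{is_c})$ decays rapidly, and its Fourier transform is $iP(k+\eta\nu)\psi(T_0\eta)/\eta$. The required equation follows.

Put $\phi=-\frac v2\sum_\lambda K_\lambda b_\lambda e^{i\lambda\cdot\mathbf s}$, which is real. Since $K_{\pm e_c}=1$ and $\Sigma/T_0\le L^{-3/4}$, we have

$$\mathcal L\phi=-\tfrac v2\,\omega K,\qquad|\phi-\chi\sin s_c|\le C_NL^{-3/4}\pi_N.\tag{11}$$

**5. Returning to the grid.** Fix also $y\in X$, and write $\Phi=\Phi_{c,y}$ and $a=a_{c,y}$. For $|t(x)|\le T+2$, define

$$U(x)=|x|^{-1/2}a(\nu)\big[\zeta\phi+(1-\zeta)\sin s_c\big]\big(\nu,t(x),\mathbf s(x)\big),$$

where $\zeta\phi=0$ if $\zeta=0$. The bracket is bounded, and it is $L^{O(1)}$-Lipschitz in all its variables because the denominators in point 4 exceed $\tau/2$ for $\lambda\ne\pm e_c$.

A step $x\mapsto x+e$ changes $\nu$ by $O(1/R)$. It changes $(t,\mathbf s)$ as in point 4, up to $O(M/R)$. Hence, for $|t|\le T+1$,

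$$HU=-\tfrac v2|x|^{-1/2}a\,\zeta\,\omega K+O(L^{O(1)}R^{-3/2}).\tag{12}$$

Let $\tilde\Phi$ equal $\Phi$ for $t<-T$ and $U$ for $-T\le t\le T+1$. By (6) and (11), $\Phi-U=O(L^{O(1)}R^{-3/2})$ for $-T-2\le t\le-T$. Thus (12) also holds for $H\tilde\Phi$ when $-T-1\le t\le T$.

Let $r$ equal $H\tilde\Phi-\delta_y$ on $\Omega\setminus W$ and zero elsewhere. It is supported on $O(RT)$ cells. By (10) and (12), $\|r\|_1\le L^{O(1)}R^{-1/2}$.

Put $u=g*r$, so that $Hu=r$ and $\|u\|_\infty\le L^{O(1)}R^{-1/2}$. A disc of radius $q\ge1$ contains $O(Tq)$ cells of the annulus $|t|\le T+1$. Every translate of $g$ by a cell of $\Omega$ therefore has squared $\ell^2$ norm $O(T\log R)$ on this annulus. By the triangle inequality,

$$\sum_{|t(x)|\le T+1}u(x)^2\le L^{O(1)}R^{-1}\log R.\tag{13}$$

Let $\Psi=\tilde\Phi-u$ for $t\le T+1$, and $\Psi=0$ elsewhere. Then $H\Psi=\delta_y$ holds exactly on $\Omega\setminus W$.

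**6. The field on the walls.** On $W_1$ we have $|\sin s_c|\le\ell/L\le L^{-3/4}$ and $Hu=0$. By (10)–(12), both $U$ and $H\Psi$ are $O(MR^{-1/2}L^{-3/4})$ there. By (9), their squared norms on $W_1$ are $O(M^2L^{-1/4})$.

On $W\setminus W_1$, the values of $\Psi$ and $H\Psi$ involve only the values of $U-u$ at cells with $|t-T|\le1$. At these cells, (11) gives $|U|\le CMR^{-1/2}(1-\zeta+1/R)$. Each arc of directions of length $1/R$ corresponds to $O(1)$ such cells. By (7) and the Lipschitz bound on $\zeta$, the sum of $U^2$ over them is $O(M^2L^{-1/5}+L^{O(1)}/R)$.

Adding (13) and taking $p$ large, we get $\|\Psi\|_W^2+\|H\Psi\|_W^2\le CM^2L^{-1/5}$. Since $\Psi=\Phi-u$ on $X$, Lemma 6 concludes the proof. □

## 5 Synthesis of a prescribed response

### 5.1 Choosing the reflection phases

**Proposition 8.** *Let $M\ge2$, and let $X$ be a set of cells in the disc $|x|\le M$. For each $c$, let $z_c$ be Hermitian on $\Gamma_c$ with $\|z_c\|_{C^4}\le M$. Then there is an $M^C$-standing family such that*

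$$|\Phi_{c,y}(x)-g_c(x-y)-\mathcal E_cz_c(x+y)|\le1/M\qquad(x,y\in X).$$

*Proof.* We treat each channel separately. Let $\rho_0\geq2M$ be the mean of $(1+16M^2\cos^2\theta)^{1/2}$ over $\theta$. Put $b=z/\rho_0$, so that $|b|\le\frac12$. For a large integer $N$, define on $\Gamma$

$$f=4M\cos(Nk_1),\qquad\rho=\sqrt{1+f^2},\qquad\alpha=Nk_2+2\arg(1+be^{-iNk_2}).$$

The functions $f$ and $\rho$ are even, and $\alpha$ is odd. Hence $h_y=fe^{-ik\cdot y}+\rho e^{i\alpha}e^{ik\cdot y}$ is Hermitian. The field $\Phi_y=g(\cdot-y)+\mathcal Eh_y$ is real and satisfies $H\Phi_y=\delta_y$.

1. *Values on $X$.* We have $h_y(k)e^{ik\cdot x}=\mathcal F(k,Nk)$, where
$$\mathcal F(k,\theta)=4M\cos\theta_1\,e^{ik\cdot(x-y)}+\sqrt{1+16M^2\cos^2\theta_1}\ \frac{e^{i\theta_2}+b}{1+\bar be^{i\theta_2}}\,e^{ik\cdot(x+y)}.$$
The fraction has mean $b$ over $\theta_2$, so the mean of $\mathcal F$ over $\theta$ is $z(k)e^{ik\cdot(x+y)}$. The Fourier coefficients $\mathcal F_j(k)$ in $\theta$ satisfy $\sum_{j\in\mathbb Z^2}\|\mathcal F_j\|_{C^4}\le M^C$. Therefore
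$$|\mathcal Eh_y(x)-\mathcal Ez(x+y)|\le\sum_{j\ne0}|\mathcal E\mathcal F_j(Nj)|\le M^CN^{-1/2}.$$
This is at most $1/M$ for some $N$ polynomial in $M$.

2. *Common nodes.* Write $f-i=\rho e^{-i\gamma}$ with $\gamma\in(0,\pi)$. Then
$$h_y-ie^{-ik\cdot y}=2\rho\cos\Big(k\cdot y+\frac{\alpha+\gamma}2\Big)e^{i(\alpha-\gamma)/2}.$$
For $|x|\ge2M$, we have $S(x-y)=S(x)-k(\nu)\cdot y+O(M^2/|x|)$. By (3) and (4),
$$\Phi_y(x)=m(\nu)|x|^{-1/2}\operatorname{Re}\big[(h_y-ie^{-ik\cdot y})e^{i\Theta(x)}\big]+O(M^C|x|^{-3/2}),\qquad k=k(\nu).$$
This is (6) with $M^C$ in place of $M$, and with $a_y=2m\rho\cos(k\cdot y+\frac{\alpha+\gamma}2)$ and $\varphi=\frac\pi4+\frac{\alpha-\gamma}2$. Both functions have $C^2$ norm at most $M^C$, and $\varphi$ does not depend on $y$. □

Proposition 8 only produces real corrections that depend on $x+y$. We remove both restrictions with $n$ additional wall cells.

### 5.2 Proof of Theorem 2

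For (a), write a silent source as $s=Hu$ by Proposition 1. Since $u$ vanishes on $W$, we have $Au=s$. Hence $Gs=u|_V=(g*s)|_V=g^Vs$. Passivity was shown in Sect. 2.1.

For (b), we replace $M$ by $CM/\varepsilon$, so that it suffices to reach an error $O(1/M)$. We call a quantity *polynomial* if it is at most $M^C$. Note that $n$ is polynomial.

**1. Auxiliary cells.** Let $D\ge10M$ be an integer to be chosen. Put $y_j=D(j,j^2)$, $Y=\{y_1,\dots,y_n\}$ and $X=V\cup Y$. Suppose that a floor plan has response $\tilde G$ on $X$. By the Woodbury formula, turning the cells of $Y$ into walls gives on $V$ the response

$$\mathcal S(\tilde G)=\tilde G_{VV}-\tilde G_{VY}(\tilde G_{YY}+w^{-1}I)^{-1}\tilde G_{YV}.$$

For passive $\tilde G$, the inverse in this formula has norm at most $1/\operatorname{Im}(w^{-1})$. Thus $\mathcal S$ has a polynomial Lipschitz constant on passive matrices of polynomial norm.

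**2. A real target on $X$.** Fix a channel. Let the columns of the real matrix $O$ form an orthonormal basis of the range of $Q$, and put $Z'=O^T(Z-g^V)O+iI/M$. The matrix $Z-g^V$ is symmetric and vanishes on $\ker Q$, so

$$g^V+OZ'O^T=Z+iOO^T/M .$$

Since $\operatorname{Im}Z'\succeq I/M$, we have $\|Z'^{-1}\|\le M$. Write $-Z'^{-1}=Z_1+iZ_2$ with $Z_1,Z_2$ real and symmetric. Then

$$Z_2=Z'^{-1}(\operatorname{Im}Z')(Z'^{-1})^*\succeq\frac{I}{M\|Z'\|^2}.$$

Define $B_0=(\operatorname{Im}(w^{-1})Z_2^{-1})^{1/2}$ and $E_0=B_0Z_1B_0-\operatorname{Re}(w^{-1})I$. These matrices are real and symmetric, and $E_0+w^{-1}I=-B_0Z'^{-1}B_0$. Pad $OB_0$ and $E_0$ with zeros to obtain $n\times n$ matrices $B$ and $E$. Then

$$\tilde Z=\begin{pmatrix}g^V&B\\B^T&E\end{pmatrix}\qquad\text{satisfies}\qquad\mathcal S(\tilde Z)=Z+iOO^T/M.\tag{14}$$

The matrix $\tilde Z$ is real and symmetric, has polynomial norm, and does not depend on $D$.

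**3. Interpolation.** Consider the Hermitian function

$$z(k)=\sum_{j=1}^n\sum_{x\in V}(Q^+B)_{xj}\,e^{-ik\cdot(x+y_j)}+\sum_{1\le i\le j\le n}\frac{E_{ij}-g(0)\delta_{ij}}{\mu(\Gamma)}\,e^{-ik\cdot(y_i+y_j)} .$$

Its coefficients are polynomial and do not depend on $D$. The function $\mathcal Ez$ is the corresponding combination of translates of $\mathcal E1$.

With $y_0=0$, the sums $y_i+y_j$ for $0\le i\le j\le n$ are distinct points of $D\mathbb Z^2$. Hence the set $V+V$, the sets $V+y_j$, and the points $y_i+y_j$ (for $1\le i\le j\le n$) are at mutual distance at least $D/2$. Using the decay of $g$ and $\mathcal E1$, together with $QQ^+B=B$ and $\mathcal E1(0)=\mu(\Gamma)$, we find

$$\big(g(x-y)+\mathcal Ez(x+y)\big)_{x,y\in X}=\tilde Z+O(M^CD^{-1/2}).$$

**4. Assembling the floor.** We choose in turn $D$, the parameter of Proposition 8, and the parameter $L$ of Proposition 7, each polynomial and sufficiently large. This gives one floor plan of polynomial size, with no wall in $X\cup[-M,M]^2$. On every channel, its response on $X$ is within any prescribed inverse power of $M$ of $\tilde Z$. We then turn $Y$ into walls. By point 1 and (14), $\|G_c-Z_c\|=O(1/M)$ for all $c$. □

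### 5.3 Proof of Corollary 3

If there is no nonzero silent source, then $\mathcal Z_c(V)$ contains all passive matrices, including all real symmetric ones, and Theorem 2 applies.

Conversely, let $s=Hu\ne0$ be silent on some channel. For any floor plan we have $Au=s+w\mathbf 1_Wu$, and therefore

$$s^TGs=s^Tu-w\|u\|_W^2+w^2u^T\mathbf 1_WA^{-1}\mathbf 1_Wu .$$

By (2), this quantity is bounded independently of the floor plan. Large multiples of the identity are thus not limits of responses. □

## 6 Lower bounds on the floor size

Absorption excludes no response, but it has a cost in space. The next result shows that the polynomial dependence on $1/\varepsilon$ and on $\|Z_c\|$ in Theorem 2 cannot be replaced by a sublinear one.

**Proposition 9.** *For every floor plan of size $N$, every channel and all devices $x,y$,*

$$\operatorname{Im}G(x,x)\ge\frac1{CN}\qquad\text{and}\qquad|G(x,y)|\le CN .$$

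*In particular, approaching a real matrix within $\varepsilon$ requires $N\ge1/(C\varepsilon)$.*

*Proof.* Extend $u=A^{-1}\delta_x$ by zero to $\mathbb Z^2$, and write $Hu=\delta_x+q$. Then $q=-w\mathbf 1_Wu$ on $\Omega$. At a cell adjacent to $\Omega$, it equals the value of $u$ at the neighbouring wall cell, and it vanishes elsewhere. By (1), $\|q\|_2^2\le C\operatorname{Im}G(x,x)$. The translates of $g$ and $\mathcal E1$ by cells of $\Omega$ have $\ell^2$ norm $O(\sqrt N)$ on the support of $q$.

- Since $u$ has finite support, $\mathcal E1*Hu=0$. Evaluating at $x$ gives $\mu(\Gamma)\le C\sqrt N\|q\|_2$, which proves the first bound.
- Likewise $u=g*Hu$, so $|G(y,x)|\le C+C\sqrt{N|G(x,x)|}$. Taking $y=x$ gives $|G(x,x)|\le CN$, and the second bound follows. □

## 7 Conclusion

We have characterized, up to closure, the outputs of the two-material simulator of [1] when the walls avoid the rectangle spanned by the devices. If the placement carries no silent source, any symmetric gains can be approached, independently on each channel. Geometric decay, bounded metricity and agreement between channels are therefore additional assumptions about the building, and do not follow from the propagation model.

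Our floors are very large and bear no resemblance to offices. We did not optimize the exponent in Theorem 2, and our constants are not uniform as two channels approach each other. The result is thus compatible with the agreement between channels that [1] reports for ordinary buildings. Two questions remain open: the optimal exponent between Theorem 2 and Proposition 9, and the responses that can be reached with a limited number of straight walls.

## References

[1] A. Oustry, M. Le Tilly, T. Clausen, C. D'Ambrosio and L. Liberti, *Optimal deployment of indoor wireless local area networks*, Networks (2023).

[2] O. Goussevskaia, M. Halldórsson, R. Wattenhofer and E. Welzl, *Capacity of arbitrary wireless networks*, INFOCOM, IEEE, 2009.

[3] M. Bodlaender and M. Halldórsson, *Beyond geometry: towards fully realistic wireless models*, arXiv:1402.5003, 2014.

[4] G. Milton and P. Seppecher, *Realizable response matrices of multi-terminal electrical, acoustic and elastodynamic networks at a given frequency*, Proceedings of the Royal Society A **464** (2008); arXiv:0712.1066.

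[5] B. Batterman and H. Cole, *Dynamical diffraction of X rays by perfect crystals*, Reviews of Modern Physics **36** (1964), 681–717.

[6] P. Chao, R. Kuate Defo, S. Molesky and A. Rodriguez, *Maximum electromagnetic local density of states via material structuring*, Nanophotonics **12**, 549–557; arXiv:2209.08668, 2022.

[7] B. Strekha, P. Chao, R. Kuate Defo, S. Molesky and A. Rodriguez, *Suppressing electromagnetic local density of states via slow light in lossy quasi-1d gratings*, arXiv:2309.15794, 2023.

[8] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[9] H. Isozaki and H. Morioka, *Inverse scattering at a fixed energy for discrete Schrödinger operators on the square lattice*, Annales de l'Institut Fourier **65** (2015); arXiv:1208.4483, whose numbering we follow.

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, second edition, Springer, 1990.

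[11] H. Isozaki and H. Morioka, *A Rellich type theorem for discrete Schrödinger operators*, Inverse Problems and Imaging **8** (2014), 475–489.

[12] A. Carbery, M. Christ and J. Wright, *Multidimensional van der Corput and sublevel set estimates*, Journal of the American Mathematical Society **12** (1999), 981–1015.
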